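\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\Zd}{\mathbb{Z}_d}

\begin{document}

\title{Sharp size, diameter and separation of the clusters of model d-k-CSP\\ with growing constraint length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study model d-k-CSP with $n$ variables, constraint length $k\to\infty$, and domain size $d$ constant or tending to infinity, where $k\ln d\ge(1+\epsilon)\ln n$. Clustering was known at normalized density $1/2<r<1$. We prove that, with high probability, the entire solution set is clustered at every fixed $0<r<1$, and we find the sharp constants. For $k=o(n)$ the largest cluster diameter is $(1/r-1+o(1))n/k$, and the largest cluster has $2^{(\ln(1/r)+o(1))n/k}$ solutions. For $k\sim bn$ both are explicit integers, outside a discrete set of densities. Let $h$ be the $d$-ary entropy. If $h(\delta)<r$, the solutions split into cluster-regions of size $d^{o(n)}$ that are more than $\delta n$ apart. If $h(\delta)>r$, every partition with this separation has a part of size $d^{(1-r+o(1))n}$.
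\end{abstract}
\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of $n$ variables that obey a list of constraints. For a random instance one wants to know whether solutions exist, and how they lie in the space of assignments. The cavity method predicts that, well before they disappear, they break into many small and distant clusters \cite{Krz}.

For random K-SAT, M\'ezard, Mora and Zecchina \cite{MMZ} and Achlioptas and Ricci-Tersenghi \cite{ART} obtained such a picture by excluding solution pairs at intermediate distances. This argument describes all solutions, but it needs a high density. Achlioptas and Coja-Oghlan \cite{ACO} reached much lower densities by allowing exceptional solutions. For clause length $\lceil(1+\epsilon)\log_2n\rceil$ and normalized density $1/(1+\epsilon)<r<1$, Zhao \cite{Zhao} recently proved that a typical solution has no other solution within distance $\delta n$ when the binary entropy of $\delta$ is below $r$. That paper also shows that this radius is sharp at high density, and that adjacent pairs still exist. For growing clause length, K{\i}z{\i}lda\u{g} \cite{Kiz} located at $1/m$ the onset of an overlap gap for $m$ equidistant solutions.

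Model RB \cite{XL} has a growing domain and a fixed constraint length. Its clusters were studied in \cite{XZLG}, and those of its planted version in \cite{XZ}. Model d-k-CSP of Fan, Shen and Xu \cite{FSX} also lets the constraint length $k$ grow, and has its satisfiability transition at $r=1$. The closest work to ours is that of Xu, Gong and Zhou \cite{XGZ}, who applied the pair argument to this model with $k\to\infty$. For $1/2<r<1$ they found exponentially many cluster-regions of diameter $O(n/k)$, with explicit constants, at mutual distance at least $(h^{-1}(2r-1)-o(1))n$. Here $h$ is the $d$-ary entropy. Their argument gives nothing for $r\le1/2$, and it does not show whether the bounds are attained.

In this article we strengthen their theorem under the same assumptions: $k\to\infty$, $k\ln d\ge(1+\epsilon)\ln n$, $d$ is constant or tends to infinity, and $k/n$ converges. For every fixed $0<r<1$, the following hold with high probability.
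\begin{itemize}
\item \emph{Every} cluster is small. For $k=o(n)$, the largest diameter is $(1/r-1+o(1))n/k$ and the largest size is $2^{(\ln(1/r)+o(1))n/k}$. For $k\sim bn$ we find both exactly, outside a discrete set of $r$. We also find the exponential order of the number of clusters above each diameter and each size (Theorem~\ref{th:clusters}).
\item The best possible separation of small cluster-regions is $(h^{-1}(r)+o(1))n$. At this distance the size of the largest region jumps from $d^{o(n)}$ to $d^{(1-r+o(1))n}$. For $r>1/2$ we also find the true largest diameter of the regions of \cite{XGZ} (Theorem~\ref{th:regions}).
\item No Hamming ball $B$ contains more than $d^{o(n)}(1+|B|d^{-rn})$ solutions (Theorem~\ref{th:wide}).
\end{itemize}

Several ideas come from earlier work. Forbidding tuples of solutions instead of pairs is the multi-overlap method, as in \cite{GS}. Choosing points along a path so that each brings new coordinates follows Wein \cite{Wein}, and charging a tuple by its number of distinct projections appears in Bresler and Huang \cite{BH}. A second moment over the translates of one edge is used in \cite{Zhao}. The main new step is to show that a large cluster has a \emph{bounded} subset with almost as many projections as a binary cube of the size of the whole cluster (Lemmas~\ref{le:box} and~\ref{le:witness}).

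Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:method} explains the method. Sec.~\ref{sec:sub} finds the bounded subsets, Sec.~\ref{sec:num} counts clusters, and Sec.~\ref{sec:dist} treats separation. The results are collected in Sec.~\ref{sec:phase}. Sec.~\ref{sec:spe} covers $k=n$, and Sec.~\ref{sec:wide} the distribution of clusters.

\section{Model d-k-CSP and definitions}\label{sec:model}

Fix $p,r\in(0,1)$ and $\epsilon>0$. Each of $n$ variables takes values in $\Zd$, where $d=d(n)\ge2$. For $k=k(n)\le n$ put
$$\tau=-\ln(1-p),\qquad t=\Big\lceil\frac{rn\ln d}{\tau}\Big\rceil,\qquad q=\lfloor(1-p)d^k\rfloor,\qquad \kappa=\frac kn,\qquad L=\frac nk.$$
An instance consists of $t$ independent constraints $(X_i,R_i)$. The scope $X_i$ is a uniform set of $k$ variables, and $R_i$ is a uniform $q$-element subset of $\Zd^{X_i}$. An assignment is a solution if its restriction to each $X_i$ lies in $R_i$. We write $\Sol$ for the set of solutions and $\XX=(X_1,\dots,X_t)$.

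Throughout the paper we assume
\begin{equation}\label{eq:ass}
k\to\infty,\qquad k\ln d\ge(1+\epsilon)\ln n,
\end{equation}
and that one of the cases of Table~\ref{tab:cases} holds. These are the cases of \cite{XGZ}, with $b=1$ included.

\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
 & $k=o(n)$ & $k/n\to b\in(0,1]$\\ \hline
$d$ constant & Case A & Case B\\ \hline
$d\to\infty$ & Case C & Case D\\ \hline
\end{tabular}
\caption{The four cases.}\label{tab:cases}
\end{table}

Distances are Hamming distances. A \emph{cluster} is a component of the graph on $\Sol$ that joins solutions at distance 1. A \emph{cluster-region} is a union of clusters. A \emph{$\delta$-region} is a component of the graph that joins solutions at distance at most $\delta n$. Thus the $\delta$-regions form the finest partition of $\Sol$ into cluster-regions more than $\delta n$ apart.

For constant $d$, let $\delta_{\max}=1-1/d$ and
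$$h(\delta)=\frac{-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\delta\ln(d-1)}{\ln d}.$$
For $d\to\infty$, let $\delta_{\max}=1$ and $h(\delta)=\delta$. In both situations $h$ increases from 0 to 1 on $[0,\delta_{\max}]$. For $0\le\delta<\delta_{\max}$, a ball or sphere of integer radius $(\delta+o(1))n$ has $d^{(h(\delta)+o(1))n}$ points. In particular, a ball of radius $O(L)$ has $d^{o(n)}$ points. We also use that, for real $0<\ell\le N$, a set with at most $N$ elements has at most $(eN/\ell)^\ell$ subsets of size at most $\ell$.

``W.h.p.'' means with probability tending to 1. An $o(1)$ inside a w.h.p. statement tends to zero in probability.

\section{Method to bound clusters}\label{sec:method}

For a set $T$ of assignments, let $T_X$ be the set of their restrictions to $X$, and put $N_i(T)=|T_{X_i}|$. The probability that $R_i$ contains $N$ given tuples is $\rho(N)=\prod_{j=0}^{N-1}\frac{q-j}{d^k-j}$. Hence
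\begin{equation}\label{eq:basic}
\PP(T\subseteq\Sol\mid\XX)=\prod_i\rho(N_i(T))\le\exp\Big(-\tau\sum_iN_i(T)\Big).
\end{equation}
We have $\rho(N+N')\le\rho(N)\rho(N')$, and $\rho(N)=e^{-(\tau+o(1))N}$ uniformly for $N\le\sqrt{k\ln d}$.

Let $Y$ contain each variable independently with probability $\kappa$. The \emph{cost} of $T$ is
$$\pi(T)=\E|T_Y|.$$
Small sets of high cost are rare among the solutions.

\begin{lemma}\label{le:first}
Fix $M,K,c>0$. W.h.p. at most $d^{(1-rc+o(1))n}$ sets $T\subseteq\Sol$ have $|T|\le M$, diameter at most $KL$, and $\pi(T)\ge c$. In particular there is none if $rc>1$.
\end{lemma}
\begin{pf}
Couple $X_1$ and $Y$ as initial segments of one random ordering of the variables. A given variable lies in exactly one of them with probability $\E\big||Y|-k\big|/n\le\sqrt k/n$. The points of $T$ agree outside at most $MKL$ variables, so
\begin{equation}\label{eq:couple}
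|\E N_1(T)-\pi(T)|\le M^2K/\sqrt k.
\end{equation}
Up to translation there are $d^{o(n)}$ sets of the given size and diameter, and translation does not change $N_i$. Since $t=\Theta(n\ln d)$, Hoeffding's inequality shows that w.h.p. $\sum_iN_i(T)=(\pi(T)+o(1))t$ for all of them at once. For such scopes, (\ref{eq:basic}) bounds the conditional mean of our count by $d^{(1-rc+o(1))n}$. Apply Markov's inequality.
\end{pf}

Distant points behave almost independently. Let $I(W)$ be the number of scopes contained in a set $W$ of variables.

\begin{lemma}\label{le:far}
Fix $K,\gamma>0$ and an integer $m$. W.h.p. the scopes have the following properties.

(i) Every set $T$ of $m$ points with pairwise distances above $KL$ has $\PP(T\subseteq\Sol\mid\XX)\le d^{-r(m-m^2e^{-K})n}$.

(ii) $\max\{I(W):|W|\le(1-\gamma)n\}=o(t)$.
\end{lemma}
\begin{pf}
There are $d^{o(n)}$ sets of $\lfloor KL\rfloor+1$ variables, and a scope misses a given one with probability at most $e^{-K}$. By Hoeffding's inequality, w.h.p. each is missed by at most $2e^{-K}t$ scopes. Now $N_i(T)$ is at least $m$ minus the number of pairs of $T$ that agree on $X_i$. So $\sum_iN_i(T)\ge(m-m^2e^{-K})t$, which gives (i). For (ii), apply the same bound to the complement of $W$, with $K$ arbitrarily large.
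\end{pf}

Two tasks remain. For upper bounds, we must find a bounded subset of high cost in every large cluster. For lower bounds, we must show that the cheapest shapes do occur.

\section{Bounded subsets of large clusters}\label{sec:sub}

Given points $y_0,\dots,y_{j-1}$, call a variable $v$ \emph{fresh} for $y$ if $y(v)\notin\{y_0(v),\dots,y_{j-1}(v)\}$. In a sequence $y_0,\dots,y_m$, let $B_j$ be the set of variables fresh for $y_j$, for $j\ge1$. If $X$ meets $B_j$, then $y_j$ differs on $X$ from all earlier points. So $T=\{y_0,\dots,y_m\}$ satisfies
\begin{equation}\label{eq:fresh}
|T_X|\ge1+\#\{j:X\cap B_j\ne\emptyset\},\qquad \pi(T)\ge1+\sum_{j=1}^m\big(1-(1-\kappa)^{|B_j|}\big).
\end{equation}
A \emph{box} is a product $\prod_vD_v$ of nonempty subsets of $\Zd$. Its \emph{width} is $w=\sum_v(|D_v|-1)$, and it has at most $2^w$ points. The box \emph{spanned} by the sequence, that is, the smallest box containing it, has width $\sum_j|B_j|$.

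\subsection{Diameter in all four cases}

\begin{lemma}\label{le:diam}
Let $m,s$ be positive integers. A cluster of diameter at least $ms$ has a subset $T$ of $m+1$ points, with diameter at most $ms$ and $\pi(T)\ge1+m(1-(1-\kappa)^s)$.
\end{lemma}
\begin{pf}
Take a path in the cluster from $y_0$ to a point at distance at least $ms$. Let $j\le m$, and suppose that $y_0,\dots,y_{j-1}$ agree outside a set $U$ of $(j-1)s$ variables. Along the path, count the variables outside $U$ on which the current point differs from $y_0$. This count starts at 0, changes by at most 1 per step, and ends at $s$ or more. Let $y_j$ be a point where it equals $s$, and add these $s$ variables to $U$. They are fresh for $y_j$, so (\ref{eq:fresh}) applies.
\end{pf}

\subsection{Size in Cases B and D, where $k\sim bn$}

Let $\nu(i)$ be the number of ones in the binary expansion of $i$, and put
$$f_b(m)=\sum_{i=0}^{m-1}b^{\nu(i)}.$$
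This function is increasing in $m$, and $f_b(2^j)=(1+b)^j$. For $d=2$ the next lemma also follows from the compression of Alon and Frankl \cite{Alon,Frankl} and Katona's weighted form of the Kruskal--Katona theorem \cite{Katona}. We give a direct proof for all $d$.

\begin{lemma}\label{le:KK}
Every nonempty $T\subseteq\Zd^n$ has $\pi(T)\ge f_\kappa(|T|)$.
\end{lemma}
\begin{pf}
Write $f=f_\kappa$. Separating even and odd $i$ gives $f(m)=f(\lceil m/2\rceil)+\kappa f(\lfloor m/2\rfloor)$. We first prove, by induction on $u+v$, that
\begin{equation}\label{eq:f}
f(u+v)\le f(u)+\kappa f(v)\qquad(u\ge v\ge0).
\end{equation}
Equality holds if $v=0$ or $u=v$, so let $u>v\ge1$. If $u,v$ are not both odd, apply the induction hypothesis to $(\lceil u/2\rceil,\lceil v/2\rceil)$ and $(\lfloor u/2\rfloor,\lfloor v/2\rfloor)$, and use the recurrence. If $u=2i+1$ and $v=2j+1$, then $i\ge j+1$ and
\begin{align*}
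f(u+v)=(1+\kappa)f(i+j+1)&\le f(i+1)+\kappa f(j)+\kappa\big(f(i)+\kappa f(j+1)\big)\\
&=f(u)+\kappa\big(f(j)+\kappa f(j+1)\big).
\end{align*}
The last bracket is at most $f(j+1)+\kappa f(j)=f(v)$, which proves (\ref{eq:f}).

Now use induction on $|T|$, the case $|T|=1$ being clear. Split $T$ by the value of a variable $v$ that is not constant on it, into parts $T^1,T^2,\dots$ of nonincreasing size. If $v\in Y$ then $|T_Y|=\sum_i|T^i_Y|$, and otherwise $|T_Y|\ge|T^1_Y|$. The numbers $|T^i_Y|$ do not depend on whether $v\in Y$. Hence $\pi(T)\ge\pi(T^1)+\kappa\sum_{i\ge2}\pi(T^i)$. The induction hypothesis and repeated use of (\ref{eq:f}) finish the proof.
\end{pf}

\subsection{Size in Cases A and C, where $k=o(n)$}

Here $L\to\infty$. By Lemma~\ref{le:KK}, a set of $2^{aL}$ points has cost at least $e^a-o(1)$. Such a set is too large for Lemma~\ref{le:first}, so we need almost the same cost from a bounded subset. We first confine the set to a narrow box.

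\begin{lemma}\label{le:box}
Fix $K>0$ and let $C=4(1+K)/r$. W.h.p. every nonempty $S\subseteq\Sol$ of diameter at most $KL$ has at least $2^{-o(L)}|S|$ points in one box of width at most $CL$.
\end{lemma}
\begin{pf}
Put $\ell=L/(\sqrt k\ln d)$. Start from any $y_0\in S$. While some point of $S$ has at least $\ell$ fresh variables, append it to the sequence, but stop once $\sum_j|B_j|>CL$.

Suppose that the process ends with $\sum_j|B_j|\le CL$. Then every point of $S$ has fewer than $\ell$ fresh variables. Classify the points by these variables and their values. The number of classes is at most
$$(end/\ell)^\ell=\exp\Big(\frac{L\ln(edk^{3/2}\ln d)}{\sqrt k\ln d}\Big)=2^{o(L)},$$
and each class lies in a box of width at most $CL$, as required.

Otherwise we obtain a \emph{long} sequence $y_0,\dots,y_m$. This means that $\ell\le|B_j|\le KL$ for all $j$, and that $\sum_j|B_j|$ first exceeds $CL$ at $j=m$. We show that w.h.p. no long sequence consists of solutions.

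A long sequence has $\sum_j|B_j|\le(C+K)L$, so $m\le m_0:=(C+K)\sqrt k\ln d$. It is determined by $y_0$, the list of sizes $|B_j|$, the fresh variables and values of each $y_j$, and for each $j$ a point of the box spanned by $y_0,\dots,y_{j-1}$. So the number of long sequences is at most
$$d^n\cdot2^{(C+K)L}\cdot(end/\ell)^{(C+K)L}\cdot2^{CLm_0}=d^{n+o(n)}.$$

A scope meets a given set of $u\le KL$ variables with probability at least $1-e^{-u/L}\ge u/((1+K)L)$. By Chernoff's bound, at least $tu/(2(1+K)L)$ scopes meet it, except with probability $e^{-\Omega(uk\ln d)}$. For $u\ge\ell$ there are at most $(en/\ell)^u=(ek^{3/2}\ln d)^u$ such sets. Summing over the integers $u\in[\ell,KL]$, w.h.p. the bound holds for all of them. Then (\ref{eq:fresh}) gives $\sum_iN_i\ge tC/(2(1+K))=2t/r$ for every long sequence. By (\ref{eq:basic}), each consists of solutions with conditional probability at most $d^{-2n}$. A union bound completes the proof.
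\end{pf}

The second step is deterministic.

\begin{lemma}\label{le:witness}
Fix $C,a,\eta>0$. There is a constant $M$ such that, for all large $L$, every set of at least $2^{aL}$ points in a box of width at most $CL$ has a subset $T$ with $|T|\le M$ and $\pi(T)\ge e^a-\eta$.
\end{lemma}
\begin{pf}
Choose an integer $g$ so large that $\theta=a/(g+1)$ satisfies $(2-e^{-\theta})^g\ge e^a-\eta$. Fix $\theta'\in(\theta,a/g)$, and then $\lambda\in(0,2C)$ with $(2eC/\lambda)^\lambda<2^{\theta'-\theta}$. Let $M_0=1+\lceil\theta/\lambda\rceil$. Let $v_1,\dots,v_u$ be the variables that are not constant on the box. Then $u\le CL$, each takes at most $CL+1$ values, and together they give at most $2CL$ variable--value pairs.

\emph{Step 1. Every subset $Z$ of the box with $|Z|\ge2^{\theta'L}$ has a subset $Z'$ with $|Z'|\le M_0$ and $\pi(Z')\ge2-e^{-\theta}$.}

Start from any point of $Z$, and append points of $Z$ with at least $\lambda L$ fresh variables until $\sum_j|B_j|\ge\theta L$. Suppose that this gets stuck. Then each point of $Z$ is determined by fewer than $\lambda L$ variable--value pairs and a point of the spanned box. This gives $|Z|\le(2eC/\lambda)^{\lambda L}2^{\theta L}<2^{\theta'L}$, a contradiction. So the process finishes with at most $M_0$ points. By (\ref{eq:fresh}), their cost is at least $1+\sum_j(1-e^{-|B_j|/L})\ge2-e^{-\theta}$, because $1-e^{-x}$ is subadditive.

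\emph{Step 2. For $0\le j\le g$, every subset $S$ of the box with $|S|\ge2^{jaL/g}$ has a subset $T$ with $|T|\le M_0^j$ and $\pi(T)\ge(2-e^{-\theta})^j$.}

For $j=0$ take one point. Let $j\ge1$ and $H=2^{(j-1)aL/g}$. Call an assignment of $v_1,\dots,v_i$, where $0\le i\le u$, a \emph{heavy prefix} if at least $H$ points of $S$ extend it. The empty prefix is heavy. Charge each point of $S$ to its longest heavy prefix. A prefix of length $u$ receives at most one point. A shorter prefix receives fewer than $H$ points for each value of the next variable. So each receives at most $(CL+1)H$ points, and for some length $i$ the number of heavy prefixes is at least
$$\frac{|S|}{(CL+1)^2H}\ge2^{\theta'L}.$$

Complete these prefixes to points of the box by one fixed choice of the other values, and let $Z'$ be given by Step 1. For each $z\in Z'$, induction gives a set $T^z\subseteq S$ of points with the same prefix as $z$, such that $|T^z|\le M_0^{j-1}$ and $\pi(T^z)\ge(2-e^{-\theta})^{j-1}$. Let $T=\bigcup_zT^z$ and $P=\{v_1,\dots,v_i\}$.

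Given $Y\cap P$, select one $z$ for each distinct restriction of $Z'$ to $Y\cap P$. The selected sets $T^z_Y$ are disjoint. Their sizes depend only on $Y\setminus P$, which is independent of $Y\cap P$. Hence $\pi(T)\ge\pi(Z')\min_z\pi(T^z)$, which proves Step 2. The case $j=g$ is the lemma.
\end{pf}

\begin{corollary}\label{co:local}
Fix $K>0$. W.h.p. every set of solutions of diameter at most $KL$ has at most $2^{(\ln(1/r)+o(1))L}$ points in Cases A and C, and $O(1)$ points in Cases B and D.
\end{corollary}
\begin{pf}
In Cases A and C, fix $a>\ln(1/r)$ and $c\in(1/r,e^a)$. By Lemmas~\ref{le:box} and~\ref{le:witness}, such a set with at least $2^{aL}$ points has a bounded subset of cost at least $c$. Lemma~\ref{le:first} excludes this. In Cases B and D, choose $m$ with $rf_b(m)>1$ and apply Lemmas~\ref{le:KK} and~\ref{le:first} to the subsets of $m$ points.
\end{pf}

\section{The number of clusters}\label{sec:num}

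\begin{theorem}\label{th:clusters}
Assume (\ref{eq:ass}) and fix $p,r\in(0,1)$. Fix a real $a\ge0$ and integers $j\ge0$, $m\ge1$. For each row below, w.h.p. the number of clusters with the stated property is $d^{(1-rc+o(1))n}$ if $rc<1$, and is zero if $rc>1$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Cases & Property & $c$\\ \hline
A, C & diameter at least $an/k$ & $1+a$\\
A, C & at least $2^{an/k}$ solutions & $e^a$\\
B, D & diameter at least $j$ & $1+bj$\\
B, D & at least $m$ solutions & $f_b(m)$\\ \hline
\end{tabular}
\end{center}
In particular, w.h.p. there are $d^{(1-r+o(1))n}$ clusters, and the following hold.

(i) In Cases A and C, the largest cluster diameter is $(1/r-1+o(1))n/k$, and the largest cluster size is $2^{(\ln(1/r)+o(1))n/k}$.

(ii) In Cases B and D, the largest diameter is $\lfloor(1-r)/(rb)\rfloor$, provided $(1-r)/(rb)$ is not an integer. The largest size is $\max\{m:f_b(m)<1/r\}$, provided $1/r$ is not a value of $f_b$.
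\end{theorem}

\subsection{Upper bounds}

Since $\E|\Sol|\le d^{(1-r)n}$, w.h.p. $|\Sol|\le d^{(1-r+o(1))n}$. This covers $a=0$, $j=0$ and $m=1$. Distinct clusters are disjoint, so in the other cases it suffices to count their bounded subsets by Lemma~\ref{le:first}.

For the first row, use Lemma~\ref{le:diam} with a large fixed number $m$ of steps and $s=\lfloor aL/m\rfloor$. The cost is at least $1+m(1-e^{-a/m})-o(1)$, which is arbitrarily close to $1+a$. For the third row use $j$ steps with $s=1$. In particular, w.h.p. all clusters have diameter $O(L)$.

The second row now follows from Lemmas~\ref{le:box} and~\ref{le:witness}, which give bounded subsets of cost at least $e^a-\eta$ for any fixed $\eta>0$. The fourth row follows from Lemma~\ref{le:KK}, applied to any $m$ points of the cluster. By Corollary~\ref{co:local}, w.h.p. all clusters have size $d^{o(n)}$.

\subsection{A second moment estimate}

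Fix a nonrandom set $U_0$ of $O(L)$ variables. A scope contains $j$ given variables with probability at most $\kappa^j$. Expanding over subsets of $U_0$ therefore gives
\begin{equation}\label{eq:mgf}
\E(1+x)^{|X_1\cap U_0|}\le(1+x\kappa)^{|U_0|}=O(1)\qquad\text{for fixed }x\ge0.
\end{equation}
For a uniform $z\in\Zd^n$, independent of the instance, put
$$W(z)=\{v:z_v=0\}\cup\{v\in U_0:z_v=\pm1\}.$$

\begin{lemma}\label{le:overlap}
Fix $c_0>0$ and $\gamma\in(0,1)$. Let the weights $w_i$ depend only on $\XX$ and satisfy $0\le w_i\le c_0\min\{2^{|X_i\cap U_0|},\sqrt{k\ln d}\}$. Put $G(W)=\sum_{i:X_i\subseteq W}w_i$. Then w.h.p.
$$\E_z\Big[\big(e^{G(W(z))}-1\big)\mathbf 1\{|W(z)|\le(1-\gamma)n\}\Big]=o(1).$$
\end{lemma}
\begin{pf}
Let $w^*=c_0\min\{2^k,\sqrt{k\ln d}\}$, so that $G(W)\le w^*I(W)$. Fix $\alpha$ with $1/(1+\epsilon)<\alpha<1$.

For a fixed $W$ with $|W|\le d^{-\alpha}n$, averaging over the scopes gives
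$$\E e^{w^*I(W)}\le\exp\big(te^{w^*}d^{-\alpha k}\big)=1+o(1),$$
because (\ref{eq:ass}) implies $te^{w^*}\le d^{k/(1+\epsilon)+o(k)}$. By Markov's inequality, these $W$ w.h.p. contribute $o(1)$.

There is a constant $\sigma>0$ such that $\PP(|W(z)|=j)\le d^{-2\sigma j}$ for all $j>d^{-\alpha}n$. Indeed, for $d\to\infty$ this probability is at most $\binom nj(3/d)^j\le(3ed^{\alpha-1})^j$. For constant $d$ it is $e^{-\Omega(n)}$ by Chernoff's bound, since $|U_0|=o(n)$. In both situations $\sum_{j>d^{-\alpha}n}d^{-\sigma j}\to0$. So it suffices to show that w.h.p.
\begin{equation}\label{eq:G}
G(W)\le\sigma|W|\ln d\qquad\text{whenever }1\le|W|\le(1-\gamma)n.
\end{equation}

First let $|W|=j=un$ with $u\le1/4$, and put $y=\sigma j\ln d/w^*$. The binomial tail bound gives $\PP(I(W)\ge y)\le(etu^k/y)^y$. For large $n$ we have $etu^k/y=O(2^ku^{k-1})\le u^{k/3}$, uniformly in $u$, because $2\le u^{-1/2}$. Also $ky/3\ge\Lambda j$, where $\Lambda=\sigma\sqrt{k\ln d}/(3c_0)\to\infty$. So (\ref{eq:G}) fails for some such $W$ with probability at most
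$$\sum_{1\le j\le n/4}(e/u)^ju^{\Lambda j}\le\sum_{j\ge1}\big(e\,4^{1-\Lambda}\big)^j=o(1).$$

Now let $n/4<|W|\le(1-\gamma)n$. By (\ref{eq:mgf}) with $x=3$, $\E\sum_iw_i^2=O(t)$. The Cauchy--Schwarz inequality and Lemma~\ref{le:far}(ii) give $G(W)\le(I(W)\sum_iw_i^2)^{1/2}=o(t)$ w.h.p., uniformly in $W$. Since $|W|\ln d=\Theta(t)$, this proves (\ref{eq:G}).
\end{pf}

\subsection{Lower bounds}

A single constraint that meets $U_0$ in many variables may allow no cube on them, so we first thin $U_0$. Let $j_0=\lfloor\frac12\log_2(k\ln d)\rfloor$. Obtain $U$ from $U_0$ by deleting every variable that lies in a scope with more than $j_0$ elements of $U_0$. Then $2^{|X_i\cap U|}\le\sqrt{k\ln d}$ for all $i$. A given variable is deleted with probability at most $t\kappa(\kappa|U_0|)^{j_0}/j_0!$. This tends to zero, since $t\kappa=O(4^{j_0})$ and $j_0\to\infty$. Thus w.h.p. $|U|=(1-o(1))|U_0|$. If $|U_0|$ is bounded, then $U=U_0$ for large $n$.

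We regard $\{0,1\}^U$ as a subset of $\Zd^n$ by setting all other variables to zero.

\begin{lemma}\label{le:translate}
Let $T\subseteq\{0,1\}^U$ contain $0$ and depend only on $\XX$. Suppose that w.h.p. $\sum_iN_i(T)\le(c+o(1))t$, where $c<1/r$ is constant. Then w.h.p. at least $d^{(1-rc-o(1))n}$ points $x$ satisfy $x+T\subseteq\Sol$.
\end{lemma}
\begin{pf}
Let $Z$ count these points, and put $w_i=-\ln\rho(N_i(T))=(\tau+o(1))N_i(T)$. Since $N_i(T)\le2^{|X_i\cap U|}$, these weights satisfy the hypothesis of Lemma~\ref{le:overlap}. W.h.p. $\exp(\sum_iw_i)\le d^{(rc+o(1))n}$, so $\E(Z\mid\XX)\ge d^{(1-rc-o(1))n}$.

If $X_i\not\subseteq W(z)$, the restrictions of $x+T$ and $x+z+T$ to $X_i$ are disjoint. Then $R_i$ contains both with probability at most $\rho(N_i)^2$. Otherwise this probability is at most $\rho(N_i)$. Hence
$$\frac{\E(Z^2\mid\XX)}{\E(Z\mid\XX)^2}\le\E_ze^{G(W(z))}.$$
Choose a small $\gamma>0$ with $h(\gamma)<1-rc$. If $|W(z)|>(1-\gamma)n$, then $z$ lies within distance $\gamma n+|U_0|$ of 0. These $z$ contribute at most $d^{(h(\gamma)-1+rc+o(1))n}=o(1)$. By Lemma~\ref{le:overlap}, the others contribute at most $1+o(1)$. Chebyshev's inequality gives $Z=(1+o(1))\E(Z\mid\XX)$ w.h.p.
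\end{pf}

We use the four shapes of Table~\ref{tab:shapes}. For each, $N_i(T)\le\varphi(X_i)\le2^{|X_i\cap U_0|}$. By (\ref{eq:mgf}) and Chebyshev's inequality, w.h.p. $\sum_iN_i(T)\le(\E\varphi(X_1)+o(1))t$. The segment is used with $m$ fixed and $|U_0|=\lceil\log_2m\rceil$. It is closed under replacing ones by zeros, which gives its $\varphi$. The mean for the pair follows from (\ref{eq:couple}).

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
Shape & $T$ & $\varphi(X)$ & $\E\varphi(X_1)\le$\\ \hline
path & indicators of the initial segments of $U$ & $1+|X\cap U_0|$ & $1+\kappa|U_0|$\\
cube & $\{0,1\}^U$ & $2^{|X\cap U_0|}$ & $e^{\kappa|U_0|}$\\
segment & binary expansions of $0,\dots,m-1$ & $\#\{y\in T:\mathrm{supp}\,y\subseteq X\}$ & $f_\kappa(m)$\\
pair & $\{0,\mathbf 1_U\}$ & $1+\mathbf 1\{X\cap U_0\ne\emptyset\}$ & $2-(1-\kappa)^{|U_0|}+o(1)$\\ \hline
\end{tabular}
\caption{Shapes used for the lower bounds.}\label{tab:shapes}
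\end{table}

The first three shapes are connected. So if $x+T\subseteq\Sol$, the cluster of $x$ contains $x+T$. Each cluster contains $d^{o(n)}$ points $x$, so Lemma~\ref{le:translate} yields $d^{(1-rc-o(1))n}$ distinct such clusters.

For the first two rows of Theorem~\ref{th:clusters}, take the path and the cube with $|U_0|=\lceil a'L\rceil$, where $a'>a$ is arbitrarily close to $a$. Then w.h.p. $|U|\ge aL$. For the third row take the path with $|U_0|=j$, and for the fourth take the segment. This proves Theorem~\ref{th:clusters}, and also shows that w.h.p. $|\Sol|=d^{(1-r+o(1))n}$.\hfill$\square$

\section{The distance among cluster-regions}\label{sec:dist}

\begin{theorem}\label{th:regions}
Assume (\ref{eq:ass}) and one of Cases A--D. Fix $p,r\in(0,1)$ and $\delta\in(0,\delta_{\max})$, and write $h=h(\delta)$. The following hold w.h.p.

(i) If $h<r$, every $\delta$-region is covered by $\lfloor(1-h)/(r-h)\rfloor$ balls of radius $O(n/k)$. The largest $\delta$-region has $2^{(\ln(1/r)+o(1))n/k}$ solutions in Cases A and C, and $O(1)$ solutions in Cases B and D. The number of $\delta$-regions is $d^{(1-r+o(1))n}$.

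(ii) If $h<2r-1$, the largest diameter of a $\delta$-region is $\big(\ln\frac r{2r-1}+o(1)\big)n/k$ in Cases A and C. In Cases B and D it is the largest integer $j\ge0$ with $2-(1-b)^j<1/r$, provided no integer gives equality (here $0^0=1$).

(iii) If $h>2r-1$, some two solutions are at distance exactly $\lfloor\delta n\rfloor$.

(iv) If $h>r$, some $\delta$-region has $d^{(1-r+o(1))n}$ solutions.
\end{theorem}

\subsection{Small regions: parts (i) and (ii)}

Let $h<r$ and $m=\lfloor(1-h)/(r-h)\rfloor+1$. Choose $K$ so large that
\begin{equation}\label{eq:net}
1+(m-1)h-r(m-m^2e^{-K})<0.
\end{equation}
In a $\delta$-region, take a maximal set of points with pairwise distances above $KL$. The balls of radius $KL$ around them cover the region. Hence these points are connected by steps of length at most $\delta n+2KL$. If there are $m$ or more, we can list $m$ of them so that each one after the first is within $\delta n+2KL$ of an earlier one. There are at most $d^{(1+(m-1)h+o(1))n}$ such lists. By Lemma~\ref{le:far}(i) and (\ref{eq:net}), w.h.p. none consists of solutions.

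So $m-1$ balls suffice, and Corollary~\ref{co:local} bounds the size of every region. In Cases A and C the largest cluster gives the matching lower bound. The number of regions follows from $|\Sol|=d^{(1-r+o(1))n}$. This proves (i).

If $h<2r-1$, then $m=2$, so all regions have diameter at most $2KL$. A pair at distance $j$ has cost $2-(1-\kappa)^j$, which is nondecreasing in $j$. Lemma~\ref{le:first} excludes pairs within distance $2KL$ whose cost exceeds $1/r$ by a fixed amount. Lemma~\ref{le:translate}, applied to the pair of Table~\ref{tab:shapes}, produces two solutions at distance $|U|$ whenever the limit of $2-(1-\kappa)^{|U_0|}$ is below $1/r$. They lie in one region, since $|U|=o(n)$. This gives (ii) in Cases B and D. In Cases A and C the cost at distance $(a+o(1))L$ tends to $2-e^{-a}$, which equals $1/r$ at $a=\ln\frac r{2r-1}$.

\subsection{Tuples of distant solutions: part (iii)}

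Fix $m$ and $\beta\in(0,\delta_{\max})$. Let $x=(x_1,\dots,x_m)$ be a random tuple of assignments, independent of the instance. Assume that its pairwise distances are always at least $\beta n$, and that its law is invariant under simultaneous translation. For nonempty $J\subseteq\{1,\dots,m\}$, let $\mu(J)$ be the largest probability of a single value of $(x_j)_{j\in J}$.

Let $x'$ be an independent copy, and fix $\gamma\in(0,\beta)$. Let $J(x,x')$ be the set of $j$ such that $x'_j$ is within $\gamma n$ of some $x_l$. Counting the points in these balls gives
\begin{equation}\label{eq:J}
\PP(J(x,x')=J)\le d^{(mh(\gamma)+o(1))n}\mu(J)\qquad(J\ne\emptyset).
\end{equation}
The points of $x$ and the $x'_j$ with $j\notin J(x,x')$ are pairwise more than $\gamma n$ apart. By Lemma~\ref{le:far}(ii), their restrictions are distinct on all but $o(t)$ scopes. So w.h.p., uniformly in $x$ and $x'$,
\begin{equation}\label{eq:psi}
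\psi(x):=\PP(x\subseteq\Sol\mid\XX)=d^{-(rm+o(1))n},\qquad
\PP(x\cup x'\subseteq\Sol\mid\XX)\le d^{-(2rm-r|J(x,x')|-o(1))n}.
\end{equation}

\begin{lemma}\label{le:spread}
Suppose that $\mu(J)\le d^{-(r|J|+\eta_0)n}$ for all nonempty $J$, with $\eta_0>0$ fixed. Then w.h.p. the instance satisfies $\PP_x(x\subseteq\Sol)=d^{-(rm+o(1))n}$.
\end{lemma}
\begin{pf}
Let $Z=\E_x[\mathbf 1\{x\subseteq\Sol\}/\psi(x)]$. Then $\E(Z\mid\XX)=1$, and $\E(Z^2\mid\XX)$ is the mean over $x,x'$ of
$$\Gamma=\frac{\PP(x\cup x'\subseteq\Sol\mid\XX)}{\psi(x)\psi(x')}.$$
Choose $\gamma$ with $mh(\gamma)<\eta_0$. By (\ref{eq:J}) and (\ref{eq:psi}), the pairs with $J(x,x')\ne\emptyset$ contribute $o(1)$.

Let $W_{lj}$ be the set of variables on which $x_l$ and $x'_j$ agree. For sets $P,P'$ of at most $m$ tuples and large $n$,
$$\rho(|P\cup P'|)\le\rho(|P|)\rho(|P'\setminus P|)\le\rho(|P|)\rho(|P'|)e^{2\tau|P\cap P'|}.$$
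Apply this to each constraint, and then use convexity:
$$\Gamma\le\exp\Big(2\tau\sum_{l,j}I(W_{lj})\Big)\le\frac1{m^2}\sum_{l,j}e^{2\tau m^2I(W_{lj})}.$$
Each $x_l-x'_j$ is uniform, and $J(x,x')=\emptyset$ implies $|W_{lj}|\le(1-\gamma)n$. By Lemma~\ref{le:overlap} with $U_0=\emptyset$ and $w_i=2\tau m^2$, the pairs with $J(x,x')=\emptyset$ contribute at most $1+o(1)$. So $Z\to1$ in probability, and (\ref{eq:psi}) gives the claim.
\end{pf}

For (iii), let $x_1$ be uniform and let $x_2$ be uniform at distance $\lfloor\delta n\rfloor$ from it. Then $\mu(\{1\})=\mu(\{2\})=d^{-n}$ and $\mu(\{1,2\})=d^{-(1+h+o(1))n}$. Lemma~\ref{le:spread} applies because $r<1$ and $2r<1+h$.

\subsection{A large region: part (iv)}

Let $h>r$ and fix $\eta>0$. We choose independent random vectors $\xi_1,\xi_2,\dots$, each with at most $\delta n$ nonzero entries, such that:
\begin{enumerate}
\item[(a)] each $\xi_i$ has point probabilities at most $d^{-(h-o(1))n}$;
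\item[(b)] for some fixed $s$, the sum of any $s$ consecutive $\xi_i$ has point probabilities at most $d^{-(1-\eta)n}$.
\end{enumerate}
For $d\to\infty$, run cyclically through the variables in blocks of $\lfloor\delta n\rfloor$, and let $\xi_i$ be uniform among the vectors supported in the $i$-th block. Any $\lceil1/\delta\rceil+1$ consecutive blocks cover all variables, so the corresponding sum is uniform.

For constant $d$, let $\xi_i$ be uniform on the sphere of radius $u=\lfloor\delta n\rfloor$ about 0. Consider the product law in which each entry is set to zero with probability $\lambda=1-\frac un\cdot\frac d{d-1}$, and is otherwise uniform. Its number of nonzero entries is binomial with mode $u$. So the law of $\xi_i$ is at most $n+1$ times this product law. A sum of $s$ terms therefore has point probabilities at most $(n+1)^s(1/d+\lambda^s)^n$. Since $\lambda$ tends to a limit in $(0,1)$, this gives (b).

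Fix $m$ with $(h-r)(m-1)\ge s$. Let $x_1$ be uniform and $x_{i+1}=x_i+\xi_i$ for $i<m$. By (a), with probability $1-o(1)$ all pairwise distances are at least $\delta n/2$. We condition on this event, which preserves translation invariance. Independence of the increments before conditioning gives
\begin{equation}\label{eq:mu1}
\mu(J)\le d^{-(1+(|J|-1)h-o(1))n}.
\end{equation}
So Lemma~\ref{le:spread} applies with $\eta_0=(1-r)/2$. Moreover,
\begin{equation}\label{eq:mu2}
\mu(J)\le d^{-(2+r(|J|-2)-\eta-o(1))n}\qquad\text{if }1,m\in J.
\end{equation}
Indeed, if two consecutive elements of $J$ differ by at least $s$, use (b) for that gap and (a) for the others. Otherwise $|J|-1\ge(m-1)/s\ge1/(h-r)$, and (\ref{eq:mu1}) implies (\ref{eq:mu2}).

Put $F(y,y')=\PP_x(x_1=y,\ x_m=y',\ x\subseteq\Sol)$. By Lemma~\ref{le:spread}, w.h.p. $\sum F=d^{-(rm+o(1))n}$. Two walks with the same endpoints have $1,m\in J(x,x')$. Choose $\gamma$ with $mh(\gamma)<\eta$. Then (\ref{eq:J}), (\ref{eq:psi}), (\ref{eq:mu2}) and Markov's inequality give, w.h.p.,
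$$\sum F^2\le d^{-(2rm+2(1-r)-2\eta-o(1))n}.$$
By the Cauchy--Schwarz inequality, $F$ is positive on at least $(\sum F)^2/\sum F^2\ge d^{(2(1-r)-2\eta-o(1))n}$ pairs. Each such pair lies in one $\delta$-region. The number of these pairs is thus at most $|\Sol|$ times the size of the largest region. So the largest region has at least $d^{(1-r-2\eta-o(1))n}$ solutions. As $\eta$ is arbitrary, Theorem~\ref{th:regions} is proved.\hfill$\square$

\section{Clustering phase of model d-k-CSP}\label{sec:phase}

Table~\ref{tab:result} compares our results with those of \cite{XGZ}, whose constants are
$$a_0=-\ln\frac{(1-p)^{(1-r)/r}-(1-p)}{p},\qquad a_1=\frac{a_0}{-\ln(1-b)}.$$

\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
 & Ref.~\cite{XGZ}, $1/2<r<1$ & This paper, $0<r<1$\\ \hline
Largest cluster diameter (A, C) & $\le a_0n/k$ & $(1/r-1)n/k$\\
Largest cluster diameter (B, D) & $\le a_1$ & $\lfloor(1-r)/(rb)\rfloor$\\
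Largest cluster size (A, C) & sub-exponential & $2^{\ln(1/r)n/k}$\\
Largest cluster size (B, D) & sub-exponential & $\max\{m:f_b(m)<1/r\}$\\
Separation of regions of size $d^{o(n)}$ & $\ge h^{-1}(2r-1)n$ & $h^{-1}(r)n$\\
Number of clusters & $\ge d^{(1-r)n/2}$ & $d^{(1-r)n}$\\ \hline
\end{tabular}
\caption{The clustering phase under (\ref{eq:ass}), with lower-order terms omitted. Every entry in the last column is both an upper and a lower bound. The rows for Cases B and D exclude the boundary values of $r$ named in Theorem~\ref{th:clusters}.}\label{tab:result}
\end{table}

We add five remarks.
\begin{enumerate}
\item[(1)] The value $r=1/2$ is the threshold for a gap in the pair distances on $(0,\delta_{\max}n)$, by Theorem~\ref{th:regions}(ii),(iii). Clustering itself holds at every fixed $0<r<1$, and there is no condensation in this range.
\item[(2)] None of the sharp constants depends on $p$. The dependence of $a_0$ on $p$ comes from averaging over the scopes, which gives weight to atypical scope lists.
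\item[(3)] For $h(\delta)<2r-1$, the $\delta$-regions are the cluster-regions of \cite{XGZ}. Even for them, $a_0$ is never attained. Indeed, $u=1-e^{-a_0}$ satisfies $(1-r)/r=-\ln(1-pu)/\tau<u$ by strict convexity, so $a_0>\ln\frac r{2r-1}$. For example, take Case C with $p=1/2$ and $r=0.6$. Then $a_0\approx1.35$, while the true constants are $\ln3\approx1.10$ for these regions and $2/3$ for clusters. The best separation is $0.6n$, against $0.2n$.
\item[(4)] In Cases B and D the largest cluster size passes through infinitely many transitions, at $r=1/f_b(m)$. For $b=1/2$, clusters with at least $2,3,4,5$ solutions disappear at $r=2/3,\ 1/2,\ 4/9,\ 4/11$.
\item[(5)] For $r>1/2$, the last row of Table~\ref{tab:result} can also be deduced from the diameter bound of \cite{XGZ} by a volume estimate.
\end{enumerate}

\section{The special case $k=n$}\label{sec:spe}

For $k=n$ and $r>1/2$, all solutions were shown in \cite{XGZ} to be isolated. Here $b=1$ and $f_1(m)=m$. By Theorem~\ref{th:clusters}, if $1/(m+1)<r<1/m$, then w.h.p. the largest cluster has exactly $m$ solutions and the largest diameter is $m-1$. For each $1\le j\le m$ there are $d^{(1-rj+o(1))n}$ clusters with exactly $j$ solutions. Isolation is the case $m=1$. The same conclusions hold whenever $k/n\to1$.

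\section{Distribution of clusters}\label{sec:wide}

In \cite{XGZ}, belief propagation experiments suggested that the clusters are widely distributed. We prove one precise form of this statement. The proof adapts the list-decoding argument for random codes \cite{Elias}.

\begin{theorem}\label{th:wide}
Assume (\ref{eq:ass}) and one of Cases A--D, and fix $p,r\in(0,1)$. W.h.p. every Hamming ball $B$ contains at most $d^{o(n)}(1+|B|d^{-rn})$ solutions, and so meets at most this many clusters.
\end{theorem}
\begin{pf}
Fix $m$, and choose $K$ with $rm^2e^{-K}\le1$. Count the $m$-tuples of solutions in $B$ with pairwise distances above $KL$. By Lemma~\ref{le:far}(i), the conditional mean is at most $(|B|d^{-rn})^md^n$. There are at most $(n+1)d^n$ balls. By Markov's inequality, w.h.p. each has at most $(|B|d^{-rn})^md^{3n}$ such tuples.

Let $V=d^{o(n)}$ be the size of a ball of radius $KL$. If $|\Sol\cap B|\ge mV$, choosing points one at a time gives at least $(|\Sol\cap B|-mV)^m$ such tuples. Hence $|\Sol\cap B|\le mV+|B|d^{-rn}d^{3n/m}$. Since $m$ is arbitrary, the theorem follows.
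\end{pf}

Averaged over its centre, a ball of size $|B|$ contains $|\Sol||B|d^{-n}=|B|d^{-(r+o(1))n}$ solutions. So the bound is best possible at every radius, up to the factor $d^{o(n)}$.

\section{Conclusion}

In Cases A--D of model d-k-CSP, with $k\ln d\ge(1+\epsilon)\ln n$, the whole solution set is clustered at every fixed $0<r<1$. The extremes are governed by the mean number of projections onto a scope. Paths attain the largest diameter, and binary cubes or their initial segments attain the largest size. Small cluster-regions can be separated up to distance $h^{-1}(r)n$, and no further.

We have not treated the boundary values $rc=1$, $h(\delta)=2r-1$ and $h(\delta)=r$. For $h(\delta)>r$ we have shown that one region has the full exponential order, but not that it contains most solutions. Our results are geometric, and they do not by themselves prove that solutions are hard to find.

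\begin{thebibliography}{99}
\bibitem{Krz} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA \textbf{104}, 10318 (2007).
\bibitem{MMZ} M. M\'ezard, T. Mora and R. Zecchina, Phys. Rev. Lett. \textbf{94}, 197205 (2005).
\bibitem{ART} D. Achlioptas and F. Ricci-Tersenghi, in \emph{Proc. STOC} (2006), pp. 130--139.
\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan, in \emph{Proc. FOCS} (2008), pp. 793--802.
\bibitem{Zhao} C. Zhao, \emph{Solution-space geometry of logarithmic-width K-SAT and self-referential hardness}, arXiv:2611.35985.
\bibitem{Kiz} E. C. K{\i}z{\i}lda\u{g}, \emph{Sharp thresholds for the overlap gap property: Ising p-spin glass and random k-SAT}, arXiv:2309.09913.
\bibitem{XL} K. Xu and W. Li, J. Artif. Intell. Res. \textbf{12}, 93 (2000).
\bibitem{XZLG} W. Xu, P. Zhang, T. Liu and F. Gong, J. Stat. Mech. P12006 (2015).
\bibitem{XZ} W. Xu and Z. Zhang, \emph{The solution space structure of planted constraint satisfaction problems with growing domains}, arXiv:2108.01761.
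\bibitem{FSX} Y. Fan, J. Shen and K. Xu, Artif. Intell. \textbf{193}, 1 (2012).
\bibitem{XGZ} W. Xu, F. Gong and G. Zhou, \emph{Widely distributed clusters of the constraint satisfaction problem model d-k-CSP}, arXiv:1812.07358.
\bibitem{GS} D. Gamarnik and M. Sudan, SIAM J. Comput. \textbf{46}, 590 (2017).
\bibitem{Wein} A. S. Wein, \emph{Optimal low-degree hardness of maximum independent set}, arXiv:2010.06563.
\bibitem{BH} G. Bresler and B. Huang, \emph{The algorithmic phase transition of random k-SAT for low degree polynomials}, arXiv:2106.02129.
\bibitem{Alon} N. Alon, Discrete Math. \textbf{46}, 199 (1983).
\bibitem{Frankl} P. Frankl, J. Combin. Theory Ser. A \textbf{34}, 41 (1983).
\bibitem{Katona} G. O. H. Katona, \emph{Optimization for order ideals under a weight assignment}, in \emph{Probl\`emes combinatoires et th\'eorie des graphes} (CNRS, Paris, 1978).
\bibitem{Elias} P. Elias, IEEE Trans. Inform. Theory \textbf{37}, 5 (1991).
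\end{thebibliography}

\end{document}
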